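\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{A Sharp Constraint Qualification for Weak Limits in Mixed Constrained Control-Affine Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moreira and de Oliveira showed that, under AWMP-regularity and boundedness hypotheses, the asymptotic weak maximum principle yields an extremal when the controls converge in norm. Compactness supplies only weak convergence. We determine when weak convergence is enough. The dynamics are control-affine, the control sets are bounded and convex, and the mixed constraints are smooth and convex in the control. The constraint violation and the control residual vanish in norm, and the constraint term of the adjoint equation has an integrable majorant. Given AWMP-regularity for all controls admissible along the limit arc, limits of adjoint arcs are classical adjoint arcs for all dynamics and costs if and only if a pointwise condition, called flatness, holds. Flatness follows from full rank and, for polyhedral control sets, from weak constant rank. It does not follow from the Mangasarian--Fromovitz condition. Whenever flatness fails and a bounded slope condition holds at the reference pair, the same constraints occur in a problem, with additional states, whose strict strong local minimizers accumulate weakly at a process that is not an extremal. In a polynomial example, strict local minimizers of the Euler discretizations do the same.
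\end{abstract}

\section{Introduction}

Sequential optimality conditions describe what a nonlinear programming algorithm has achieved when it stops. In finite dimensions, bounded iterates have cluster points, and the cone continuity property of Andreani et al.\ \cite{AMRS} is the weakest constraint qualification that turns limits of approximate KKT points into KKT points. In function spaces, one can usually extract only weak cluster points. For this reason, B\"orgens et al.\ \cite{BKMW} distinguish between strong and weak versions of AKKT-regularity in Banach spaces.

For optimal control, Moreira and de Oliveira \cite{MO24} introduced the Asymptotic Weak Maximum Principle (AWMP). It concerns the following problem on $T=[t_0,t_1]$:
\begin{equation}\tag{P}
\begin{array}{rl}
\text{minimize} & \ell(x(t_0),x(t_1))\\
\text{over} & (x,u)\in W^{1,1}(T;\R^n)\times L^1(T;\R^m)\ \text{satisfying}\\
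& \dot x(t)=f(t,x(t),u(t))\ \text{a.e. in } T,\\
& b(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le 0\ \text{a.e. in } T,\\
& u(t)\in U(t)\ \text{a.e. in } T,\\
& (x(t_0),x(t_1))\in C.
\end{array}
\end{equation}
In \cite{MO26}, they defined AWMP-regularity and proved that, together with boundedness hypotheses on the sequence, it makes the limit of an AWMP sequence an extremal. Their theorem requires the controls to converge in the norm of $L^1$. A stopping test does not provide this. On a singular arc, the controls can oscillate faster and faster while all the residuals tend to zero.

The goal of this work is to find how far that theorem extends to weakly convergent controls. We take $f$ and $b$ affine in $u$, $g$ convex in $u$, and $U(t)$ convex and uniformly bounded, so that weak limits exist and are feasible. The difficulty lies in the adjoint equation. It contains the product of the multiplier $r^k$ and the gradient $\nabla_x g(t,x^k,u^k)$, and both factors can oscillate. The outcome is decided by a condition that we call \emph{flatness}: the face of the admissible control set that contains the limit control must not fold, to first order, when the state moves.

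The results are as follows. Suppose that AWMP-regularity holds for every control admissible along the limit arc. For the sequences of Definition \ref{def:w}, we describe the weak limits exactly (Theorem \ref{thm:desc}) and show that they are extremals under flatness (Theorem \ref{thm:suff}). Flatness is the weakest such condition, in the sense used in \cite{MO26} (Theorem \ref{thm:weakest}). The main result, Theorem \ref{thm:barrier}, shows that refining the sequential conditions cannot help. Every pair that is not flat and satisfies a pointwise bounded slope condition is, in a suitable problem with $m+2$ additional states, a weak limit of strict strong local minimizers without being an extremal.

The classical constraint qualifications fall on different sides of this threshold. Full rank implies flatness. For polyhedral $U(t)$, so does the weak constant rank condition, which Andreani et al.\ \cite{AMS} introduced for second-order conditions in nonlinear programming. The Mangasarian--Fromovitz condition does not, although it ensures the maximum principle at minimizers \cite{CdP,Dm}. Example \ref{ex} satisfies it uniformly and has a single extremal, yet its Euler discretizations have strict local minimizers whose states stay at distance at least one from that extremal.

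Weak limits of extremals have been studied mostly for control sets that do not depend on the state, where the product above is absent; see, for example, Silva and Tr\'elat \cite{ST}. Malisani \cite{Ma} analyses a barrier method for mixed constraints affine in the control, starting from weak convergence of the controls and assuming uniform full rank. The w-AKKT regularity of \cite{BKMW} is an abstract outer limit condition in which both the iterates and the residuals converge weakly. Remark \ref{rem:ww} explains why we let the control residual converge in norm.

The convexification in Theorem \ref{thm:desc} has well-known relatives. It occurs in the estimate of Gauvin and Dubeau \cite{GD} for the generalized gradient of a value function. It also underlies the difference between Clarke's Hamiltonian inclusion and the Euler--Lagrange inclusion \cite{Io,KL,Ro}. Our contribution is the exact condition on the constraints under which this convexification adds nothing, and the realization of its failure by local minimizers.

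Section \ref{sec:prel} fixes the hypotheses and definitions. Section \ref{sec:main} introduces flatness and proves its sufficiency and necessity. Section \ref{sec:crit} gives criteria for checking the hypotheses, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Weak convergence in $L^1$ is denoted by $\wto$. For uniformly bounded sequences, it coincides with weak$^\star$ convergence in $L^\infty$. The symbols $\N$ and $\partial$ stand for the limiting normal cone and subdifferential \cite{Vi}, and $\N_A(x)=\varnothing$ for $x\notin A$. Integrals without limits are over $T$. We write $h=(b,g)$, $\mu=(q,r)$, $g_j^{\pm}=\max\{\pm g_j,0\}$, and $h_x,h_u,f_x,f_u$ for partial Jacobians. The augmented Pontryagin function is
\[
\mathcal H(t,x,p,\mu,u)=p\cdot f(t,x,u)+\mu\cdot h(t,x,u).
\]
The following hypotheses hold throughout.
\begin{itemize}
\item[(A1)] The graph of $U$ is Borel. Each $U(t)$ is nonempty, closed and convex, and lies in the ball of a fixed radius $R$ about the origin.
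\item[(A2)] The function $h$ is measurable in $t$ and $C^1$ in $(x,u)$. On each bounded set of $(x,u)$, the quantity $|h|+|h_x|+|h_u|$ is bounded by an integrable function of $t$. The function $b$ is affine in $u$, and each $g_j$ is convex in $u$.
\item[(A3)] The function $f$ has the same measurability, smoothness and boundedness properties as $h$, and is affine in $u$. The function $\ell$ is locally Lipschitz and $C$ is closed.
\end{itemize}
A pair $(x,u)\in W^{1,1}\times L^1$ is \emph{admissible} if it satisfies the constraints given by $b$, $g$ and $U$. It is a \emph{feasible process} if it satisfies all the constraints of (P). A feasible process is a \emph{strict strong local minimizer} if every other feasible process whose state is uniformly close enough to its own has a larger cost.

\begin{definition}[AWMP sequences \cite{MO26}]\label{def:seq}
An \emph{AWMP sequence} consists of $x^k,p^k\in W^{1,1}$, integrable functions $u^k$, $\mu^k=(q^k,r^k)$ and $\zeta^k$, and numbers $\lambda_k\ge0$ such that
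\begin{enumerate}[label=(\roman*)]
\item $\lambda_k+\|p^k\|_\infty=1$;
\item $(-\dot p^k,\zeta^k)-(\varepsilon^k,\eta^k)=\nabla_{x,u}\mathcal H(t,x^k,p^k,\mu^k,u^k)$ a.e.;
\item $\zeta^k(t)\in\N_{U(t)}(u^k(t))$ a.e.;
\item $r^k_j\le0$ and $r_j^k\,g_j^-(t,x^k,u^k)=\theta_j^k$ a.e., for every $j$;
\item $(p^k(t_0),-p^k(t_1))-\vartheta^k\in\lambda_k\partial\ell(x^k(t_0),x^k(t_1))+\N_C(x^k(t_0),x^k(t_1))$,
\end{enumerate}
where $(\varepsilon^k,\eta^k)\wto0$, the functions $\theta^k$ are integrable and tend to zero a.e., and $\vartheta^k\to0$.
\end{definition}

In \cite{MO26}, item (iii) uses the intersection $U_\delta(t)$ of $U(t)$ with the closed ball of radius $\delta$ about the reference control. We have taken $\delta\ge2R$. The local version is obtained by replacing $U$ with $U_\delta$.

A feasible process is an \emph{extremal} if it satisfies the classical weak maximum principle, that is, (ii)--(v) with zero residuals for some $(\lambda,p)\ne0$ and integrable $\mu,\zeta$. It is \emph{normal} if one can take $\lambda=1$. Given $x^k,u^k,\mu^k,\zeta^k$, we set
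\begin{equation}\label{eq:phipsi}
\varphi^k=h_x(t,x^k,u^k)^T\mu^k,\qquad \psi^k=h_u(t,x^k,u^k)^T\mu^k-\zeta^k .
\end{equation}

\begin{definition}[AWMP-regularity \cite{MO26}]\label{def:reg}
An admissible pair $(\xb,v)$ is \emph{AWMP-regular} if the following holds for some $\delta>0$. Let $(x^k,u^k)\in W^{1,1}\times L^1$ lie within $\delta$ of $(\xb,v)$ a.e., with $x^k\to\xb$ uniformly and $u^k\to v$ in $L^1$. Let $\mu^k,\zeta^k,\theta^k$ be integrable and satisfy (iv), with $\theta^k\to0$ a.e.\ and $\zeta^k\in\N_{U_\delta(t)}(u^k)$ a.e. Suppose that $(\varphi^k,\psi^k)\wto(\varphi,\psi)$ and that the $\psi^k$ have a common integrable majorant. Then
\begin{equation}\label{eq:rep}
\varphi=h_x(t,\xb,v)^T\mu,\qquad\psi=h_u(t,\xb,v)^T\mu-\zeta
\end{equation}
for some integrable $\mu,\zeta$ with $r\le0$, $r\cdot g(t,\xb,v)=0$ and $\zeta\in\N_{U(t)}(v)$ a.e.

We call the arc $\xb$ \emph{regular} if every admissible pair $(\xb,v)$ is AWMP-regular.
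\end{definition}

\begin{definition}\label{def:w}
A feasible process $(\xb,\ub)$ is a \emph{w-asymptotic extremal} if there is an AWMP sequence such that $x^k\to\xb$ uniformly, $u^k\wto\ub$,
\begin{equation}\label{eq:res}
\|\eta^k\|_1+\|b(\cdot,x^k,u^k)\|_1+\|g^+(\cdot,x^k,u^k)\|_1\to0,
\end{equation}
and, for some integrable function $c_\varphi$,
\begin{equation}\label{eq:H9}
|\varphi^k(t)|\le c_\varphi(t)\quad\text{a.e., for all }k .
\end{equation}
A \emph{limit multiplier} is a cluster point $(\lambda,p)$ of $(\lambda_k,p^k)$ for uniform convergence.
\end{definition}

Condition \eqref{eq:H9} is Hypothesis (H9) of \cite{MO26}. Theorem \ref{thm:slater} gives a case in which it need not be assumed.

\begin{remark}\label{rem:ww}
One cannot let both $u^k$ and $\eta^k$ converge weakly, even without mixed constraints. Minimize $x(1)$ subject to $\dot x=u\in[-1,1]$ and $x(0)=0$. Let $u^k\wto0$ take the values $\pm1$, and put $\lambda_k=-p^k=1/2$ and $\zeta^k=(u^k-1)/2$. The only nonzero residual is $\eta^k=u^k/2\wto0$, but $\ub=0$ is not an extremal control.
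\end{remark}

We need two standard facts about weak convergence.

\begin{lemma}\label{lem:weak}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $z^k\wto z$ and $\sup_k|z^k(t)|<\infty$ a.e., then, for a.e.\ $t$, the vector $z(t)$ is a convex combination of cluster points of $\{z^k(t)\}$.
\item If $\alpha_0,\dots,\alpha_N\ge0$ are measurable and sum to one, there are partitions $T=E_0^k\cup\dots\cup E_N^k$ with $\mathbf 1_{E_i^k}\wto\alpha_i$ for each $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Mazur's lemma, there are convex combinations of $z^k,z^{k+1},\dots$ that converge to $z$ a.e.\ as $k\to\infty$. The cluster set $Z(t)$ is compact, and the distance from $z^k(t)$ to it tends to zero. Hence $z(t)$ lies in the compact set $\co Z(t)$.

(b) Divide $T$ into $k$ equal intervals, and divide each such interval $I$ into subintervals of lengths $\int_I\alpha_i$.
\end{proof}

Measurable selections are justified as follows. By Lusin's theorem, $T$ is, up to a null set, a countable union of compact sets on which the reference functions, $U$ (in the Hausdorff metric) and $t\mapsto h(t,\cdot,\cdot)$ (in the local $C^1$ topology) are continuous. Over these compact sets, the graph of $(t,u)\mapsto\N_{U(t)}(u)$ is closed. Every set from which we select is then obtained by countable Boolean operations from projections of $\sigma$-compact sets, so it is Borel. A Borel subset of $T\times\R^N$ has a Lebesgue measurable projection on $T$ and a Lebesgue measurable selection over that projection \cite[Theorems 18.1 and 21.10]{Ke}.

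\section{A Constraint Qualification for Weakly Convergent Controls}\label{sec:main}

Fix an admissible pair $(\xb,\ub)$. Let
\[
S(t)=\{u\in U(t): b(t,\xb(t),u)=0,\ g(t,\xb(t),u)\le0\},
\]
a compact convex set. For $\sigma\in\R^m$, let $S_\sigma(t)$ be the set of maximizers of $\sigma\cdot u$ on $S(t)$. For $u\in S(t)$, define
\begin{align*}
\Lambda(t,\sigma,u)&=\{\mu: r\le0,\ r\cdot g(t,\xb(t),u)=0,\ \sigma+h_u(t,\xb(t),u)^T\mu\in\N_{U(t)}(u)\},\\
\Phi(t,u,\mu)&=h_x(t,\xb(t),u)^T\mu,\\
K(t,u)&=\{(\Phi(t,u,\mu),-\sigma):\sigma\in\R^m,\ \mu\in\Lambda(t,\sigma,u)\}.
\end{align*}
The convex cone $K(t,u)$ consists of the vectors $(\varphi,\psi)$ of the form \eqref{eq:rep} at one time and one control value. Let $K^\infty(t,u)$ be the set of all limits of
\[
\big(h_x(t,\xi_i,v_i)^T\mu_i,\ h_u(t,\xi_i,v_i)^T\mu_i-\zeta_i\big),
\]
where $(\xi_i,v_i)\to(\xb(t),u)$, $\zeta_i\in\N_{U(t)}(v_i)$, $r_i\le0$, and $r_{i,j}\,g_j^-(t,\xi_i,v_i)\to0$ for every $j$. It is a closed cone containing $K(t,u)$. We omit $t$ when it is fixed.

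Part (a) of the next lemma is the classical product structure of a set of saddle points.

\begin{lemma}\label{lem:saddle}
Let $u\in S$ and $\mu\in\Lambda(\sigma,u)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $u\in S_\sigma$, and $\mu\in\Lambda(\sigma,v)$ for every $v\in S_\sigma$. Moreover,
\begin{equation}\label{eq:saddle}
\sigma\cdot(v-u)+\mu\cdot h(\xb,v)\le0\quad\text{for all }v\in U .
\end{equation}
\item The map $\Phi(\cdot,\mu)$ is affine on $S_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $L(v)=\sigma\cdot v+\mu\cdot h(\xb,v)$ is concave, and $\nabla L(u)\in\N_U(u)$. Hence $u$ maximizes $L$ on $U$, which is \eqref{eq:saddle}. For $v\in S$, we obtain $\sigma\cdot v\le L(v)\le L(u)=\sigma\cdot u$, so $u\in S_\sigma$. If $v\in S_\sigma$, both inequalities are equalities. Then $\mu\cdot h(\xb,v)=0$ and $v$ maximizes $L$ on $U$, so $\mu\in\Lambda(\sigma,v)$.

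For $v,v'\in S_\sigma$ and $\alpha\in[0,1]$, the function
\[
x\mapsto\mu\cdot h(x,\alpha v+(1-\alpha)v')-\alpha\,\mu\cdot h(x,v)-(1-\alpha)\,\mu\cdot h(x,v')
\]
is nonnegative by concavity and vanishes at $\xb$. Its gradient at $\xb$ is therefore zero, which proves (b).
\end{proof}

The second lemma extracts from AWMP-regularity the pointwise cone continuity property of \cite{AMRS}.

\begin{lemma}\label{lem:point}
Let $\xb$ be regular.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $(\xb,v)$ is admissible and $(\varphi,\psi)$ is an integrable selection of $K^\infty(t,v(t))$, then $(\varphi,\psi)$ has a representation \eqref{eq:rep} as in Definition \ref{def:reg}, with integrable $\mu,\zeta$.
\item For a.e.\ $t$, we have $K^\infty(t,u)=K(t,u)$ for all $u\in S(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $k$, select measurable $\xi^k,u^k,\mu^k,\zeta^k$ with $r^k\le0$, $\zeta^k\in\N_{U(t)}(u^k)$, $|(\xi^k,u^k)-(\xb,v)|<1/k$, and
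\begin{equation}\label{eq:strict}
\max_j|r^k_j|\,g_j^-(t,\xi^k,u^k)<\tfrac1k,\qquad
\big|\big(h_x^T\mu^k,\ h_u^T\mu^k-\zeta^k\big)-(\varphi,\psi)\big|<\tfrac1k,
\end{equation}
where the Jacobians are evaluated at $(t,\xi^k,u^k)$. The mollifications of $\xi^k-\xb$ are bounded by $1/k$ and converge to it a.e. The inequalities \eqref{eq:strict} are strict, and their left sides are continuous in $\xi^k$. Hence there are $x^k\in W^{1,1}$ with $\|x^k-\xb\|_\infty\le1/k$ and a set $T_k$ with $|T\setminus T_k|<1/k$ on which \eqref{eq:strict} holds with $x^k$ in place of $\xi^k$. We can also require $\mu^k$ and $\zeta^k$ to be bounded on $T_k$.

Redefine $\mu^k$ and $\zeta^k$ as zero outside $T_k$. The functions \eqref{eq:phipsi} then converge to $(\varphi,\psi)$ in $L^1$ and are bounded by $|(\varphi,\psi)|+1$. Also $\theta^k\to0$ uniformly, and $\N_{U(t)}(u^k)=\N_{U_\delta(t)}(u^k)$ for large $k$. Thus Definition \ref{def:reg} applies.

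(b) Otherwise, on a set of positive measure, we can select $v(t)\in S(t)$ and a unit vector $(\varphi(t),\psi(t))\in K^\infty(t,v(t))\setminus K(t,v(t))$. Extending $v$ by $\ub$ and $(\varphi,\psi)$ by zero contradicts (a).
\end{proof}

We can now identify what survives of the maximum principle in a weak limit.

\begin{definition}\label{def:conv}
A feasible process $(\xb,\ub)$ is a \emph{convexified extremal} with multipliers $(\lambda,p)\in[0,\infty)\times W^{1,1}$ if the following hold, with $\sigma=f_u(t,\xb,\ub)^Tp$. The pair $(\lambda,p)$ satisfies (i) and (v) of Definition \ref{def:seq} at $\xb$ with zero residual. There are finitely many measurable functions $\alpha_i\ge0$, $u_i\in S(t)$ and $\mu_i\in\Lambda(t,\sigma,u_i)$ such that $\mu_i$, $\Phi(t,u_i,\mu_i)$ and $\zeta_i:=\sigma+h_u(t,\xb,u_i)^T\mu_i$ are integrable and, a.e.,
\begin{equation}\label{eq:conv}
\sum_i\alpha_i=1,\qquad\ub=\sum_i\alpha_iu_i,\qquad-\dot p=f_x(t,\xb,\ub)^Tp+\sum_i\alpha_i\Phi(t,u_i,\mu_i).
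\end{equation}
\end{definition}

\begin{theorem}\label{thm:desc}
A convexified extremal with multipliers $(\lambda,p)$ is a w-asymptotic extremal with limit multiplier $(\lambda,p)$. Conversely, let $(\xb,\ub)$ be a w-asymptotic extremal with $\xb$ regular. Then limit multipliers exist, and $(\xb,\ub)$ is a convexified extremal with each of them.
\end{theorem}
\begin{proof}
For the first assertion, take the partitions of Lemma \ref{lem:weak}(b). Put $(x^k,p^k,\lambda_k)=(\xb,p,\lambda)$, and $(u^k,\mu^k,\zeta^k)=(u_i,\mu_i,\zeta_i)$ on $E_i^k$. Then $u^k\wto\ub$, and \eqref{eq:H9} holds with $c_\varphi=\sum_i|\Phi(t,u_i,\mu_i)|$. The constraint violation and all residuals other than $\varepsilon^k$ vanish. Since $f_x$ is affine in $u$, \eqref{eq:conv} gives $\varepsilon^k\wto0$.

For the converse, write (ii) as
\[
-\dot p^k=f_x(t,x^k,u^k)^Tp^k+\varphi^k+\varepsilon^k,\qquad\psi^k=-f_u(t,x^k,u^k)^Tp^k-\eta^k .
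\]
By (A3), \eqref{eq:H9} and the Dunford--Pettis theorem, $\{\dot p^k\}$ is uniformly integrable. Hence limit multipliers exist. Let $(\lambda,p)$ be one. Pass to a subsequence that converges to it and along which $\dot p^k\wto\dot p$, $\varphi^k\wto\varphi$, and the three functions in \eqref{eq:res} tend to zero a.e.

Conditions (i) and (v) pass to the limit, because $\partial\ell$ is locally bounded and $\partial\ell$ and $\N_C$ have closed graphs. The map $u\mapsto f_x(t,x^k,u)^Tp^k$ is affine, and its coefficients converge in $L^1$ by dominated convergence. Therefore
\[
-\dot p=f_x(t,\xb,\ub)^Tp+\varphi .
\]
Since $f_u$ does not depend on $u$, we also have $\psi^k\to-\sigma$ a.e.

Thus, for a.e.\ $t$, every cluster point $(u,\varphi')$ of $(u^k(t),\varphi^k(t))$ satisfies
\[
u\in S(t),\qquad|\varphi'|\le c_\varphi(t),\qquad(\varphi',-\sigma(t))\in K^\infty(t,u).
\]
By Lemma \ref{lem:weak}(a), Carath\'eodory's theorem and measurable selection, $(\ub,\varphi)$ is a measurable convex combination of $n+m+1$ measurable pairs $(u_i,\varphi_i)$ with these three properties. Lemma \ref{lem:point}(a), applied to $v=u_i$ and $(\varphi_i,-\sigma)$, provides $\mu_i$ and $\zeta_i$.
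\end{proof}

Let $\F(t)$ be the smallest face of $S(t)$ that contains $\ub(t)$. Then $\ub(t)$ is in the relative interior of $\F(t)$. For $u\in\F(t)$, $\sigma\in\R^m$ and $d\in\R^n$, set
\[
D(t,\sigma,d;u)=\inf\{d\cdot\Phi(t,u,\mu):\mu\in\Lambda(t,\sigma,\ub(t))\}.
\]
If $\Lambda(\sigma,\ub)\ne\varnothing$, then $\F\subset S_\sigma$. By Lemma \ref{lem:saddle}, $\Lambda(\sigma,u)=\Lambda(\sigma,\ub)$ for $u\in\F$, and $D(\sigma,d;\cdot)$ is concave on $\F$.

\begin{definition}\label{def:flat}
The admissible pair $(\xb,\ub)$ is \emph{flat at $t$} if $D(t,\sigma,d;\cdot)$ is finite and affine on $\F(t)$ whenever $D(t,\sigma,d;\ub(t))$ is finite. It is \emph{flat} if it is flat at almost every $t$.
\end{definition}

To interpret this, let $U$ be polyhedral and $\Lambda(\sigma,\ub)\neq\varnothing$. By linear programming duality, $D(\sigma,d;u)$ is the supremum of $\sigma\cdot w$ over all $w$ such that $(d,w)$ satisfies the active constraints linearized at $(\xb,u)$. It is thus the linearized speed, in the direction $\sigma$, of the boundary of the control set at $u$ when the state moves with velocity $d$. An affine speed translates and tilts the face. Any other concave speed folds it.

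\begin{theorem}\label{thm:suff}
Let $(\xb,\ub)$ be a w-asymptotic extremal. If $\xb$ is regular and $(\xb,\ub)$ is flat, then $(\xb,\ub)$ is an extremal, and $(\lambda,p)$ can be taken to be any limit multiplier.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:desc}, and put $\varphi=\sum_i\alpha_i\Phi(t,u_i,\mu_i)$. Fix $t$ outside a null set. By Lemma \ref{lem:saddle}, the points $u_i$, and hence $\ub$, belong to $S_\sigma$, and $\mu_i\in\Lambda(\sigma,\ub)$. Those $u_i$ with $\alpha_i>0$ belong to $\F$. If $D(\sigma,d;\ub)$ is finite, flatness gives
\[
d\cdot\varphi\ge\sum_{\alpha_i>0}\alpha_iD(\sigma,d;u_i)=D(\sigma,d;\ub).
\]
Otherwise $D(\sigma,d;\ub)=-\infty$. Hence $d\cdot\varphi\ge\inf_{\varphi'\in\Gamma}d\cdot\varphi'$ for every $d$, where
\[
\Gamma=\{\varphi':(\varphi',-\sigma)\in K(t,\ub)\}.
\]
This set is nonempty and convex, and it is closed by Lemma \ref{lem:point}(b). The separation theorem gives $\varphi\in\Gamma$. Now Lemma \ref{lem:point}(a), applied to $v=\ub$ and $(\varphi,-\sigma)$, supplies integrable $\mu$ and $\zeta$. Together with \eqref{eq:conv}, they satisfy the classical conditions.
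\end{proof}

\begin{example}\label{ex}
On $[0,1]$, with state $(a,y,z)$ and $U=[-1,1]\times[-2,2]$, consider
\[
\begin{array}{rl}
\text{minimize}& z(1)-2y(1)^2-a(0)/2\\
\text{subject to}& \dot a=0,\quad\dot y=u_1,\quad\dot z=u_2+y^2+4yu_1,\\
& au_1-u_2\le0,\quad-au_1-u_2\le0,\quad u\in U,\\
& a(0)\in[-1,1],\quad y(0)=z(0)=0 .
\end{array}
\]
The cost equals $\int(u_2+y^2)\dif t-a/2$. At $u=(0,1)$, both constraint functions equal $-1$ for every state. Their derivatives in the control direction $(0,1)$ are also $-1$, so the Mangasarian--Fromovitz condition holds uniformly. Every arc is regular by Theorem \ref{thm:slater} below.

\emph{The only extremal is the global minimizer $a=1$, $u=0$.} Along an extremal, $p_z=-\lambda$. Stationarity in $u_2$ gives $r_1+r_2=-\lambda$. (Where $u_2=2$, both constraints are inactive and $\lambda$ must vanish.) If $\lambda=0$, then $r=0$ and $p=0$, so we may take $\lambda=1$. The function $\pi=p_y-4y$ satisfies $\dot\pi=2y$ and $\pi(1)=0$. Stationarity in $u_1$ and complementarity give
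\[
\pi u_1\ge(r_2-r_1)au_1=u_2\ge0 .
\]
Since $\int\pi u_1\dif t=-2\int y^2\dif t$, we obtain $y=0$ and $u=0$. Then $p_a=0$, and transversality gives $1/2\in\N_{[-1,1]}(a)$. Hence $a=1$.

\emph{The zero process is a w-asymptotic extremal.} Take the feasible process with $a^k=0$, $u_2^k=0$, and $u_1^k=(-1)^i$ on $[i/k,(i+1)/k)$. Then $0\le y^k\le1/k$. Before normalization, put
\[
\lambda_k=1,\qquad p^k=\Big(\frac{t-1}2,\ 4y^k,\ -1\Big),\qquad r^k=\Big(-\frac12-\frac{u_1^k}4,\ -\frac12+\frac{u_1^k}4\Big),\qquad\zeta^k=0 .
\]
The only nonzero residual is $\varepsilon^k=(0,2y^k,0)$, which tends to zero uniformly. Flatness fails at the limit: $\F=[-1,1]\times\{0\}$, and $D(\sigma,d;u)=-|u_1|$ for $\sigma=(0,-1)$ and $d=(1,0,0)$.

\emph{The same controls are strict local minimizers of the Euler discretizations.} With step $\tau=1/k$, the explicit Euler scheme has the cost
\[
\Big(\tau\sum_{i=0}^{k-1}u_{2,i}-\frac a2\Big)+Q(u_1),\qquad Q(u_1)=\tau\sum_{i=0}^{k-1}y_i^2-2\tau^2\sum_{i=0}^{k-1}u_{1,i}^2 .
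\]
Suppose that $\tau\sum_i|u_{1,i}|>1/2$. Since $u_{2,i}\ge|a||u_{1,i}|$, the first term is positive unless $a=0$ and $u_2=0$. At the vertex $u_{1,i}=(-1)^i$ of the cube $[-1,1]^k$, we have $0\le y_j\le\tau$, and so
\[
u_{1,i}\frac{\partial Q}{\partial u_{1,i}}=2\tau^2u_{1,i}\sum_{i<j<k}y_j-4\tau^2\le-2\tau^2 .
\]
This vertex is therefore a strict local minimizer of $Q$ on the cube, which proves the claim.
\end{example}

We next show that flatness cannot be weakened. For the stronger of the two results, we use the bounded slope condition of Clarke and de Pinho \cite{CdP}. We impose it only at the reference pair, and with no integrability requirement.
\begin{itemize}
\item[(B)] There is a finite measurable function $k_S$ such that, for a.e.\ $t$, every $(\varphi,\psi)\in K(t,\ub(t))$ satisfies $|\varphi|\le k_S(t)|\psi|$.
\end{itemize}

\begin{lemma}\label{lem:select}
Suppose that $(\xb,\ub)$ is not flat. Then there are a set $E$ of positive measure, a number $\gamma>0$, and bounded measurable functions $\sigma,d,\alpha,u_\pm,\mu_\pm$ with the following properties. Almost everywhere, $|d|=1$, $0<\alpha<1$, and
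\[
u_\pm\in\F(t),\qquad\ub=\alpha u_++(1-\alpha)u_-,\qquad\mu_\pm\in\Lambda(t,\sigma,\ub).
\]
Outside $E$, we have $\sigma=0$ and $\mu_\pm=0$. On $E$, the function $\hat\varphi=\alpha\Phi(t,u_+,\mu_+)+(1-\alpha)\Phi(t,u_-,\mu_-)$ satisfies
\begin{equation}\label{eq:gap}
d\cdot\hat\varphi+\gamma\le d\cdot\Phi(t,\ub,\mu)\quad\text{for all }\mu\in\Lambda(t,\sigma,\ub).
\end{equation}
If \textup{(B)} holds, $d$ can be taken constant.
\end{lemma}
\begin{proof}
At a time where flatness fails, choose $\sigma$ and a unit vector $d$ that violate Definition \ref{def:flat}, and write $D=D(\sigma,d;\cdot)$. We claim that some decomposition $\ub=\alpha u_++(1-\alpha)u_-$, with $u_\pm\in\F$ and $0<\alpha<1$, satisfies
\[
\alpha D(u_+)+(1-\alpha)D(u_-)<D(\ub).
\]
Otherwise, by concavity, equality holds for all such decompositions. Every point of $\F$ occurs in one of them, so $D$ is finite on $\F$. It then has an affine majorant that agrees with it at the relative interior point $\ub$. The equalities force $D$ to equal this majorant on $\F$, a contradiction.

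Hence there are $\mu_\pm\in\Lambda(\sigma,\ub)$ with $d\cdot\hat\varphi<D(\ub)$. Select all these objects measurably. Restrict to a set $E$ of positive measure on which they are bounded and the gap is at least some $\gamma>0$. Outside $E$, put $\sigma=0$, $\mu_\pm=0$, $u_\pm=\ub$ and $\alpha=1/2$, and let $d$ be any unit vector.

Under (B), shrink $E$ so that $|\hat\varphi|$ and $k_S|\sigma|$ are bounded on it by some $L>0$. Shrink it again so that $d(t)$ lies within $\gamma/(4L)$ of a fixed unit vector. Then \eqref{eq:gap} holds for that vector with $\gamma/2$ in place of $\gamma$.
\end{proof}

The first necessity result is the counterpart of \cite[Theorem 3.9]{MO26}, and we borrow from there the idea of an auxiliary linear problem with a constant adjoint arc. Consider the relation
\begin{itemize}
\item[(R$_w$)] if $(\xb,\ub)$ is a w-asymptotic extremal with limit multiplier $(\lambda,p)$, then it is an extremal with multipliers $(\lambda,p)$.
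\end{itemize}

\begin{theorem}\label{thm:weakest}
Let $(\xb,\ub)$ be admissible. If \textup{(R$_w$)} holds for all $f,\ell,C$ that satisfy \textup{(A3)} and make $(\xb,\ub)$ feasible, then $(\xb,\ub)$ is flat. If $\xb$ is regular, the converse also holds.
\end{theorem}
\begin{proof}
The converse is Theorem \ref{thm:suff}. Suppose that the pair is not flat, and use Lemma \ref{lem:select}. Fix a unit vector $e\in\R^n$. Take $C=\R^{2n}$, $\ell(x_0,x_1)=e\cdot(x_0-x_1)$, and
\[
f(t,x,u)=\dot{\xb}(t)+2\big[\sigma(t)\cdot(u-\ub(t))-\hat\varphi(t)\cdot(x-\xb(t))\big]e .
\]
For $\lambda=1/2$ and $p\equiv e/2$, we have $f_u^Tp=\sigma$ and $f_x^Tp=-\hat\varphi$. Thus $(\xb,\ub)$ is a convexified extremal. By Theorem \ref{thm:desc}, it is a w-asymptotic extremal with limit multiplier $(\lambda,p)$. Relation (R$_w$) would give $\hat\varphi=\Phi(t,\ub,\mu)$ with $\mu\in\Lambda(t,\sigma,\ub)$, contrary to \eqref{eq:gap}.
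\end{proof}

Theorem \ref{thm:weakest} leaves two possibilities open. The limit might be an extremal with other multipliers, or a stronger sequential condition might exclude the offending sequences. Under (B), the next theorem rules out both.

An \emph{extension} of $(\xb,\ub)$ is a feasible process $((\xb,\bar w),\ub)$ of a problem of the form (P) that has state $(x,w)$, satisfies (A3), and has the given constraints $b,g,U$. These constraints do not depend on $w$.

\begin{theorem}\label{thm:barrier}
Let $(\xb,\ub)$ be an admissible pair that satisfies \textup{(B)} and is not flat. Then it has an extension, with $m+2$ additional states, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the extension is not an extremal;
\item it is the limit, uniformly in the state and weakly in the control, of strict strong local minimizers of the same problem;
\item these minimizers are normal extremals with uniformly bounded multipliers $\mu$.
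\end{enumerate}
\end{theorem}
\begin{proof}
Use Lemma \ref{lem:select} with $d$ constant. By Lemma \ref{lem:weak}(b), there are sets $E^k$ with $\mathbf 1_{E^k}\wto\alpha$. Let $(u^k,\mu^k)$ equal $(u_+,\mu_+)$ on $E^k$ and $(u_-,\mu_-)$ elsewhere. Then $u^k\wto\ub$, and $y^k(t)=\int_{t_0}^t(u^k-\ub)\dif s$ tends to zero uniformly. The set
\[
Z=\{(t,y^k(t),1/k):t\in T,\ k\ge1\}\cup\big(T\times\{0\}\times\{0\}\big)
\]
is therefore compact. Choose a $C^\infty$ function $\omega\ge0$ on $\R^{m+2}$ whose zero set is $Z$. Its gradient vanishes on $Z$. Put
\[
c=\int d\cdot\hat\varphi\dif t+\frac{\gamma|E|}2,
\]
and consider the following problem, with state $(x,y,\kappa,z)\in\R^n\times\R^m\times\R\times\R$:
\[
\begin{array}{rl}
\text{minimize}& z(t_1)+c\,d\cdot(x(t_0)-\xb(t_0))\\
\text{subject to}&\dot x=\dot{\xb}(t),\quad\dot y=u-\ub(t),\quad\dot\kappa=0,\\
&\dot z=\omega(t,y,\kappa)-\sigma(t)\cdot(u-\ub(t)),\\
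& b(t,x,u)=0,\quad g(t,x,u)\le0,\quad u\in U(t),\\
& x(t_0)\in\xb(t_0)+\R d,\quad y(t_0)=0,\quad z(t_0)=0 .
\end{array}
\]
Since $u_\pm$ and $\ub$ lie in $S_\sigma$, we have $\sigma\cdot(u^k-\ub)=0$. Hence the processes $P_k=((\xb,y^k,1/k,0),u^k)$ are feasible with cost zero. They converge to the feasible process $\bar P=((\xb,0,0,0),\ub)$.

Let $v$ be the control of $\bar P$ or of some $P_k$. Along that process, the adjoint equations and the terminal conditions read
\[
p_y=0,\qquad p_\kappa=0,\qquad p_z=-\lambda,\qquad p_x(t)=\int_t^{t_1}\Phi(s,v,\mu)\dif s .
\]
Apart from nontriviality, the remaining conditions for an extremal are
\begin{equation}\label{eq:ext}
\mu(t)\in\Lambda(t,\lambda\sigma(t),v(t))\ \text{a.e.},\qquad\int d\cdot\Phi(t,v,\mu)\dif t=\lambda c .
\end{equation}

\emph{Proof of (a).} Suppose that \eqref{eq:ext} holds with $v=\ub$. By (B), $\Phi(t,\ub,\mu)$ vanishes wherever $\lambda\sigma(t)=0$. Thus $\lambda=0$ forces $p=0$. If $\lambda=1$, then \eqref{eq:gap} gives $c\ge\int d\cdot\hat\varphi\dif t+\gamma|E|>c$, which is impossible.

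\emph{Proof of (c).} By Lemma \ref{lem:saddle}(a), both $\mu^k$ and $\mu_+$ belong to $\Lambda(t,\sigma,u^k)$. By Lemma \ref{lem:saddle}(b) and \eqref{eq:gap},
\begin{align*}
I_k&:=\int d\cdot\Phi(t,u^k,\mu^k)\dif t\to\int d\cdot\hat\varphi\dif t<c,\\
I_k'&:=\int d\cdot\Phi(t,u^k,\mu_+)\dif t\to\int d\cdot\Phi(t,\ub,\mu_+)\dif t>c .
\end{align*}
From now on, let $k$ be so large that $I_k<c<I_k'$. The sets $\Lambda$ are convex, so a convex combination of $\mu^k$ and $\mu_+$ with constant weights satisfies \eqref{eq:ext} for $\lambda=1$ and $v=u^k$. These multipliers are uniformly bounded.

\emph{Proof of (b).} Fix such a $k$, and suppose that $P_k$ is not a strict strong local minimizer. Then there are feasible processes $((\xb+a_id,y_i,\kappa_i,z_i),v_i)\ne P_k$, with $a_i\in\R$, whose states converge uniformly to that of $P_k$ and which satisfy
\begin{equation}\label{eq:cost}
\int\omega(t,y_i,\kappa_i)\dif t-\int\sigma\cdot(v_i-\ub)\dif t+ca_i\le0 .
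\end{equation}
If $a_i=0$, then $v_i\in S(t)$ and $\sigma\cdot(v_i-\ub)\le0$. By \eqref{eq:cost}, $(t,y_i(t),\kappa_i)\in Z$ for all $t$. For large $i$, this forces $\kappa_i=1/k$ and $y_i=y^k$, so the process is $P_k$. We may therefore assume that the $a_i$ are nonzero and have the same sign. Put $\mu=\mu^k$ if they are positive, and $\mu=\mu_+$ if they are negative.

The controls $v_i$ are uniformly bounded and $y_i\to y^k$, so $v_i\wto u^k$. For a.e.\ $t$, the cluster points of $v_i(t)$ lie in $S(t)$. Hence the positive part of $\sigma\cdot(v_i-\ub)$ tends to zero a.e., and thus in $L^1$. By \eqref{eq:cost}, the negative part also tends to zero in $L^1$. Along a subsequence, $\sigma\cdot(v_i-\ub)\to0$ a.e., and then the cluster points of $v_i(t)$ lie in $S_\sigma(t)$.

Define
\[
\chi_i(t)=\int_0^1\mu(t)\cdot h_x(t,\xb(t)+sa_id,v_i(t))\,d\dif s .
\]
These functions have a common integrable majorant, so we may assume that $\chi_i\wto\chi$. The cluster points of $(v_i(t),\chi_i(t))$ lie on the graph of $d\cdot\Phi(t,\cdot,\mu(t))$ over $S_\sigma(t)$. This graph is convex by Lemma \ref{lem:saddle}(b). Lemma \ref{lem:weak}(a) now gives $\chi=d\cdot\Phi(t,u^k,\mu)$. Thus $\int\chi_i\dif t$ tends to $I_k$ if the $a_i$ are positive, and to $I_k'$ if they are negative.

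Feasibility gives $\mu\cdot h(t,\xb+a_id,v_i)\ge0$. By \eqref{eq:saddle} with $u=\ub$,
\[
-\sigma\cdot(v_i-\ub)\ge\mu\cdot h(t,\xb,v_i)=\mu\cdot h(t,\xb+a_id,v_i)-a_i\chi_i\ge-a_i\chi_i .
\]
Inserting this in \eqref{eq:cost}, we obtain $a_i\big(c-\int\chi_i\dif t\big)\le0$. For large $i$, this contradicts $I_k<c<I_k'$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Let $(\xb,\ub)$ be an admissible pair that satisfies \textup{(B)}, with $\xb$ regular. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The pair is flat.
\item Every extension that is a w-asymptotic extremal is an extremal.
\item Every extension with properties \textup{(b)} and \textup{(c)} of Theorem \ref{thm:barrier} is an extremal.
\end{enumerate}
\end{corollary}
\begin{proof}
Regularity and flatness pass to extensions because $h$ does not depend on $w$. So (i) implies (ii) by Theorem \ref{thm:suff}. After normalization, the minimizers in (iii) form a sequence as in Definition \ref{def:w}, so (ii) implies (iii). Theorem \ref{thm:barrier} shows that (iii) implies (i).
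\end{proof}

\begin{remark}
Consider any optimality condition, of any order, that holds at strict strong local minimizers and is preserved under uniform convergence of states and weak convergence of controls. It holds at the process $\bar P$ above. Hence, under (B), no such condition can imply the weak maximum principle for all extensions of a pair that is not flat.
\end{remark}

\section{Sufficiency Criteria for Flatness and Regularity}\label{sec:crit}

In the first theorem, $t$ is fixed. The \emph{active} functions are the components of $b$ and those $g_j$ that vanish at $(\xb(t),\ub(t))$.

\begin{theorem}\label{thm:crit}
Each of the following conditions implies that $(\xb,\ub)$ is flat at $t$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The point $\ub(t)$ is an extreme point of $S(t)$.
\item Each active function is either jointly convex in $(x,u)$ or the sum of a function of $x$ and a function of $u$.
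\item \textup{(Full rank.)} The $u$-gradients of the active functions at $(\xb(t),\ub(t))$ are linearly independent modulo the span of $\N_{U(t)}(\ub(t))$.
\item \textup{(Weak constant rank.)} The set $U(t)$ is given by finitely many affine inequalities. The $u$-gradients of the active functions and of those inequalities active at $\ub(t)$ form a family of constant rank for $(x,u)$ near $(\xb(t),\ub(t))$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a), $\F$ is a point. For the other cases, note that each active function is convex in $u$, nonpositive on $\{\xb\}\times\F$, and zero at the relative interior point $(\xb,\ub)$ of that set. Hence it vanishes on $\{\xb\}\times\F$. The same holds for the active inequalities in (d).

It suffices to show that $\Phi(\cdot,\mu-\mu')$ is constant on $\F$ for all $\mu,\mu'\in\Lambda(\sigma,\ub)$. Indeed, for fixed $\mu'$, the function $D(\sigma,d;\cdot)$ then differs by a constant from the affine function $d\cdot\Phi(\cdot,\mu')$.

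In case (b), the $x$-gradient of each active function is constant on $\{\xb\}\times\F$. This is clear for a sum. For a jointly convex function, its difference from its linearization at $(\xb,\ub)$ is nonnegative and vanishes on $\{\xb\}\times\F$, so that difference has zero gradient there. In case (c), $\mu=\mu'$.

In case (d), let $e(x,u)$ be the vector of all the functions in the family. Since $h_u^T(\mu-\mu')$ lies in the span of $\N_U(\ub)$, the active components of $\mu-\mu'$ extend to a vector $\nu$ with
\[
e_u(\xb,\ub)^T\nu=0,\qquad e_x(\xb,u)^T\nu=\Phi(u,\mu-\mu').
\]
Let $e^B$ consist of components of $e$ whose $u$-gradients form a basis of the family at $(\xb,\ub)$. Complete $(x,e^B)$ by linear functions of $u$ to a local $C^1$ coordinate system. By constant rank, $e$ does not depend on the added coordinates. Thus
\[
\nu\cdot e(x,u)=G(x,e^B(x,u))
\]
near $(\xb,\ub)$, for some $C^1$ function $G(x,y)$. Differentiation in $u$ at $(\xb,\ub)$ gives $\nabla_yG(\xb,0)=0$. For $u\in\F$ near $\ub$, we have $e^B(\xb,u)=0$, and differentiation in $x$ gives $\Phi(u,\mu-\mu')=\nabla_xG(\xb,0)$. The left side is affine on $\F$, so it is constant on all of $\F$.
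\end{proof}

Case (a) agrees with Visintin's theorem \cite{Vs} that weak convergence to extreme points is strong convergence. In the other cases, the controls may oscillate.

\begin{remark}
Flatness is strictly weaker than these criteria. In Example \ref{ex}, replace the mixed constraints by $\pm a(u_1-\beta)-u_2\le0$. At the zero process, $\Lambda(\sigma,0)$ is nonempty exactly for $\sigma=(0,-s)$ with $s\ge0$. In that case
\[
D(\sigma,d;u)=-s\,|d_1|\,|u_1-\beta|\quad\text{on }\F=[-1,1]\times\{0\}.
\]
So the pair is flat exactly when $|\beta|\ge1$, whereas (a)--(d) fail for every $\beta$.
\end{remark}

The other hypotheses of Section \ref{sec:main} follow from a uniform Slater condition:
\begin{itemize}
\item[(S)] There are no equality constraints, and $g_x,g_u$ are bounded on bounded sets of $(t,x,u)$. There is $\rho>0$ such that, for a.e.\ $t$, some $\hat u(t)\in U(t)$ satisfies $g_j(t,\xb(t),\hat u(t))\le-2\rho$ for all $j$.
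\end{itemize}

\begin{theorem}\label{thm:slater}
If \textup{(S)} holds, then $\xb$ is regular and every admissible pair $(\xb,\ub)$ satisfies \textup{(B)}. Moreover, every AWMP sequence with $x^k\to\xb$ uniformly and $\|\eta^k\|_1+\|\theta^k\|_1\to0$ has a subsequence that satisfies \eqref{eq:H9}.
\end{theorem}
\begin{proof}
For $x$ within a fixed distance of $\xb(t)$, we have $g_j(t,x,\hat u)\le-\rho$. Let $r\le0$, $\zeta\in\N_{U(t)}(u)$ and $\psi=g_u(t,x,u)^Tr-\zeta$. Convexity gives
\[
\psi\cdot(\hat u-u)\ge\sum_j|r_j|\big(g_j(t,x,u)-g_j(t,x,\hat u)\big),
\]
and therefore
\begin{equation}\label{eq:slater}
\rho\sum_j|r_j|\le2R|\psi|+\sum_j|r_j|\,g_j^-(t,x,u).
\end{equation}
The last sum vanishes for elements of $K(t,\ub(t))$, which proves (B).

Now take a sequence as in Definition \ref{def:reg} with $\delta=2R$, and assume that $u^k\to v$ a.e. By \eqref{eq:slater}, the sequences $r^k(t)$ and $\zeta^k(t)$ are bounded for a.e.\ $t$. Hence $(\varphi^k(t),\psi^k(t))$ is bounded, and its cluster points lie in the convex cone $K(t,v(t))$. By Lemma \ref{lem:weak}(a), so does $(\varphi(t),\psi(t))$. Select measurable $r,\zeta$ as in \eqref{eq:rep}. They are integrable by \eqref{eq:slater}, so $\xb$ is regular.

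For the last assertion, choose a subsequence along which $\|\eta^k\|_1+\|\theta^k\|_1$ is summable. Then $\theta^k$ and $\psi^k=-f_u^Tp^k-\eta^k$ have integrable majorants. By \eqref{eq:slater}, so do $r^k$ and $\varphi^k$ for large $k$.
\end{proof}

This gives a convergence statement with no compactness hypothesis on the controls beyond (A1), and none on the multipliers.

\begin{corollary}
Consider an AWMP sequence such that the pairs $(x^k,u^k)$ solve the differential equation of \textup{(P)}, the states are uniformly bounded, \eqref{eq:res} holds, and $\|\theta^k\|_1\to0$. Then a subsequence converges, uniformly in the state and weakly in the control, to a feasible process. Every such limit that is flat and satisfies \textup{(S)} is an extremal.
\end{corollary}
\begin{proof}
The controls are uniformly bounded, and the states are equicontinuous by (A3). This gives a convergent subsequence. Its limit solves the differential equation because $f$ is affine in $u$. It satisfies the endpoint constraint because $C$ is closed, and it is admissible by \eqref{eq:res} and Lemma \ref{lem:weak}(a). Now apply Theorems \ref{thm:slater} and \ref{thm:suff}.
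\end{proof}

\begin{remark}
Under (S), every admissible pair with a scalar control is flat. Indeed, if $\ub(t)$ is not an extreme point of $S(t)$, it is an interior point. An active $g_j(t,\xb(t),\cdot)$ would then vanish near $\ub(t)$ and, being convex, have minimum value zero, contrary to (S). So there are no active functions. Example \ref{ex} therefore has the smallest possible number of controls.
\end{remark}

\section{Conclusions}\label{sec:concl}

For control-affine problems with constraints convex in the control, norm convergence of the controls cannot simply be removed from the theorem of Moreira and de Oliveira. Along a regular arc, and for the sequences of Definition \ref{def:w}, flatness is exactly the additional condition under which limit multipliers are always classical. Under the bounded slope condition (B), and allowing additional states, each failure of flatness is realized by strict strong local minimizers. The threshold is then the same for any refinement of the sequential conditions that such minimizers satisfy.

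These results concern what stationarity tests can guarantee. We do not claim that a particular iterative method must produce the oscillating sequences constructed here. We also leave open whether (B) and the additional states can be dispensed with in Theorem \ref{thm:barrier}.

\end{document}
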